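# STRONG CONVERGENCE THEOREMS FOR VISCOSITY ITERATIONS WITH RANDOM AND UNIVERSAL ORDERS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a countable semigroup $S$ act by nonexpansive mappings on a bounded closed convex subset of a uniformly smooth Banach space. We study the viscosity process that applies one element of $S$ at each step. For independent identically distributed elements and the usual step sizes, we determine the smallest closed set that attracts the process in mean, for all contractions and all distributions whose support generates $S$. This yields a necessary and sufficient condition for all these processes to converge to common fixed points. It takes the place of the hypothesis $F(T_1T_2)=F(T_1)\cap F(T_2)$ of Qin, Su and Wu [Math. J. Okayama Univ. 50 (2008), 113–125]. We also prove that every countable left reversible semigroup, amenable or not, has a single deterministic order along which the process with step sizes $1/(n+2)$ converges strongly to a common fixed point, for all such actions and all contractions. Neither strict convexity nor compactness is assumed.

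## 1. Introduction and Preliminaries

Throughout, $E$ is a real uniformly smooth Banach space, so that its modulus of smoothness
$$\rho_E(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=\tau\}$$
is $o(\tau)$ as $\tau\to0$. The normalized duality mapping $J:E\to E^*$ is then single-valued, homogeneous and uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.1}$$
Let $C\subset E$ be nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$, and $\Pi_C$ for the set of mappings $f:C\to C$ with a Lipschitz constant $\kappa<1$. Given $F\subset C$, viscosity methods look for a solution of
$$q\in F,\qquad \langle f(q)-q,J(p-q)\rangle\le0\quad(p\in F). \tag{1.2}$$
Adding the inequalities for two solutions shows that they coincide. The solution, when it exists, is denoted by $Q(f)$.

These methods originate with Halpern [9] and Moudafi [14]. The following theorem is due to Reich [17] for constant $f$.

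**Theorem 1.1** (Xu [21]). *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $f\in\Pi_C$. As $t\to0$, the solution of $x_t=tf(x_t)+(1-t)Tx_t$ converges strongly to a solution of (1.2) with $F=F(T)$.*

Xu also proved that $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$ has the same limit if
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.3}$$
For two mappings, Qin, Su and Wu considered
$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)T_2x_n,\\ y_n=\beta_nx_n+(1-\beta_n)T_1z_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases} \tag{1.4}$$

**Theorem 1.2** (Qin, Su and Wu [16]). *Let $f\in\Pi_C$, and let $T_1,T_2:C\to C$ be nonexpansive with $F(T_1T_2)=F(T_1)\cap F(T_2)\ne\emptyset$. Assume (1.3), and let $\{\beta_n\},\{\gamma_n\}\subset[0,1]$ be null sequences of bounded variation. Then (1.4) converges strongly to $Q(f)\in F(T_1)\cap F(T_2)$.*

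The hypothesis on $T_1T_2$, of a kind introduced by Bauschke [2], reduces the pair to a single mapping. It fails already for $T_1=T_2=-I$. In a strictly convex space one can use $\frac12(T_1+T_2)$ instead [5], but uniformly smooth spaces need not be strictly convex. For commuting mappings there is an implicit method that needs neither assumption.

**Theorem 1.3** (Suzuki [19]). *Let $C$ be bounded, let $u\in C$, and let $T_1,T_2,\dots$ be commuting nonexpansive self-mappings of $C$. Let $\alpha_n,t_n\in(0,1/2)$ satisfy $t_n\to0$ and $\alpha_n/t_n^l\to0$ for every $l\in\mathbb N$. Then the solutions of*
$$u_n=\alpha_nu+(1-\alpha_n)\Big(\Big(1-\sum_{k=1}^nt_n^k\Big)T_1u_n+\sum_{k=1}^nt_n^kT_{k+1}u_n\Big)$$
*converge strongly to a common fixed point.*

Among explicit methods for semigroups, that of Aleyner and Reich [1] assumes uniform asymptotic regularity. That of Lau, Miyake and Takahashi [12] assumes compactness, strict convexity and asymptotically invariant means. Random products without a viscosity term are studied in Euclidean spaces in [10], and the stochastic Halpern schemes of [4, 15] concern noisy evaluations of fixed mappings.

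We ask what can be achieved by choosing only the order in which the mappings are applied. Let $S$ be a countable semigroup. An *action* of $S$ on $C$ will always be an action by nonexpansive mappings, with $(ss')x=s(s'x)$. Its common fixed point set is $F(S)$. An *order* is a sequence $\{g_n\}_{n\ge0}$ in $S$, and the corresponding process is
$$x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)g_nx_n. \tag{1.5}$$

**Definition.** A point $x\in C$ is *synchronizing* if, for every finite set $A\subset\{x\}\cup Sx$ and every $\varepsilon>0$, some $s\in S$ satisfies $\|sa-x\|<\varepsilon$ for all $a\in A$. The set of these points is denoted by $\Sigma(S)$.

The name is borrowed from the synchronizing words of automata theory. Clearly $F(S)\subset\Sigma(S)$. If $S$ is generated by the one mapping $T_1T_2$, then $\Sigma(S)=F(T_1T_2)$ by Corollary 2.4 below. The hypothesis of Theorem 1.2 therefore says that the synchronizing points of this semigroup are fixed by both mappings.

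We prove two main results, both for bounded $C$.

The first (Theorems 2.1 and 2.2) concerns independent $g_n$ with a common law whose support generates $S$. Under (1.3), $\Sigma(S)$ is the smallest closed set that attracts all these processes in mean. They all converge to common fixed points if and only if $\Sigma(S)=F(S)$. This holds, for example, for commuting mappings and for isometries. For a single prescribed law we claim only that the condition is sufficient.

The second (Theorem 2.3) concerns *left reversible* semigroups, that is, those with $aS\cap bS\neq\emptyset$ for all $a,b\in S$. This is the class in Lim's fixed point theorem [13], and it contains all groups and all left amenable semigroups. For each countable such $S$ and $\alpha_n=1/(n+2)$, one order makes (1.5) converge to $Q(f)$ for every action in every uniformly smooth space. The order is obtained by a nonconstructive argument.

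Several tools are classical. The passage to a space of random vectors comes from the linear random ergodic theorem [3], and the comparison with an implicit path follows [18, 21]. The martingale argument in Theorem 2.1 is modelled on Furstenberg's boundary theory [8], and the distribution built from levels and records on [7, 11]. Theorem 2.3 uses Lim's asymptotic radius [13] and a separation argument in the manner of Day [6].

Six lemmas will be used. Call $(\varepsilon,N)$, where $\varepsilon>0$ and $N$ is a positive integer, *admissible* for $E$ if
$$\|Jx-Jy\|\le\varepsilon\|x\|+N\|x-y\|\qquad(x,y\in E). \tag{1.6}$$

**Lemma 1.1.** *Every $\varepsilon>0$ belongs to an admissible pair, and such a pair satisfies*
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+4\varepsilon\|x\|\|y\|+4N\|y\|^2. \tag{1.7}$$
*Any Banach space $X$ satisfying (1.7) has $\rho_X(\tau)\le\varepsilon\tau+N\tau^2$. In particular, the Bochner space $L^2(\Omega;E)$ is uniformly smooth.*

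*Proof.* By homogeneity it suffices to prove (1.6) for $\|x\|=1$. Choose $\delta>0$ so that $\|x-y\|\le\delta$ implies $\|Jx-Jy\|\le\varepsilon$ for all such $x$. For the remaining $y$ we have $\|Jx-Jy\|\le2+\|x-y\|\le(2/\delta+1)\|x-y\|$.

By (1.1), the left side of (1.7) is at most $2\|x\|^2+2\langle y,J(x+y)-J(x-y)\rangle$, so (1.6) gives (1.7). In turn (1.7) gives $1+\rho_X(\tau)\le(1+2\varepsilon\tau+2N\tau^2)^{1/2}$. Finally, (1.7) passes to $L^2(\Omega;E)$ by the Cauchy–Schwarz inequality. ∎

**Lemma 1.2** (Turett [20], Lim [13]). *A Banach space $X$ with $\lim_{\tau\to0}\rho_X(\tau)/\tau<1/2$ is reflexive and has normal structure. Hence every action of a left reversible semigroup on a nonempty bounded closed convex subset of $X$ has a common fixed point.*

In this situation, let $\Psi$ be a continuous convex function on the set, with $\Psi(sy)\le\Psi(y)$ for all $s$ and $y$. Its minimizers form a nonempty closed convex invariant set, so $\Psi$ *attains its minimum at a common fixed point*.

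**Lemma 1.3** (Bruck [5]). *Let $C$ be weakly compact and convex, let $\emptyset\ne F\subset C$, and let $\mathcal N$ be the set of nonexpansive self-mappings of $C$ that fix $F$ pointwise. If $\mathcal Nz$ meets $F$ for each $z\in C$, then there is a nonexpansive retraction of $C$ onto $F$.*

For a bounded real sequence put $\overline{\mathrm{av}}\,c_n=\limsup_n\frac1n\sum_{k<n}c_k$.

**Lemma 1.4.** *Let $0<d\le1$, and let $\{a_n\},\{b_n\},\{c_n\}$ be bounded real sequences with*
$$a_{n+1}\le(1-d\alpha_n)a_n+\alpha_n(b_n-b_{n+1}+c_n).$$
*(a) Under (1.3), $d\limsup a_n\le\limsup c_n$.*

*(b) If $\alpha_n=1/(n+2)$, then $d\limsup a_n\le\overline{\mathrm{av}}\,c_n$.*

*Proof.* (a) Let $\delta>\limsup c_n$ and $r_n=a_n+\alpha_nb_n-\delta/d$. Then
$$r_{n+1}\le(1-d\alpha_n)r_n+\alpha_n(c_n+d\alpha_nb_n-\delta)+(\alpha_{n+1}-\alpha_n)b_{n+1}.$$
The middle term is eventually negative and the last is absolutely summable. Since $\sum\alpha_n=\infty$, we get $\limsup r_n\le0$.

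(b) Multiplying by $n+2$ and summing gives
$$(n+1)a_n\le a_0+b_0-b_n+(1-d)\sum_{k<n}a_k+\sum_{k<n}c_k.$$
Divide by $n+1$ and take upper limits. ∎

For $t\in(0,1)$ and $s\in S$, define $\Phi_sy=tf(y)+(1-t)sy$. This is a contraction of $C$ with constant $\theta=1-(1-\kappa)t$.

**Lemma 1.5.** *Let $\operatorname{diam}C\le1$ and let $(\varepsilon,N)$ be admissible. Let $\{x_n\}$ be given by (1.5), with any order and any $\alpha_n\in(0,1)$. Suppose that $p_n,w_n\in C$ satisfy $p_{n+1}=g_np_n$ and $w_{n+1}=\Phi_{g_n}w_n$. Put*
$$a_n=\|x_n-p_n\|^2,\qquad b_n=\tfrac{1-t}{t}\|x_n-w_n\|^2,\qquad v_n=\|w_n-p_n\|,$$
*and $A_n=\langle f(p_n)-p_{n+1},J(x_{n+1}-p_{n+1})\rangle$. Then*
$$a_{n+1}\le(1-(1-\kappa)\alpha_n)a_n+2\alpha_nA_n, \tag{1.8}$$
$$2A_n\le b_n-b_{n+1}+2\alpha_n/t+2\varepsilon+2v_n+2(N+1)v_{n+1}. \tag{1.9}$$

*Proof.* Apply $J(x_{n+1}-p_{n+1})$ to
$$x_{n+1}-p_{n+1}=\alpha_n(f(x_n)-f(p_n))+(1-\alpha_n)(g_nx_n-g_np_n)+\alpha_n(f(p_n)-p_{n+1}).$$
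This gives $a_{n+1}\le(1-(1-\kappa)\alpha_n)\sqrt{a_na_{n+1}}+\alpha_nA_n$, and (1.8) follows from $2\sqrt{a_na_{n+1}}\le a_n+a_{n+1}$.

Let $A_n'=\langle f(w_n)-w_{n+1},J(x_{n+1}-w_{n+1})\rangle$ and $d_n=\|x_n-w_n\|$. We have
$$t(f(w_n)-w_{n+1})=(1-t)\big[(x_{n+1}-g_nw_n)-(x_{n+1}-w_{n+1})\big]$$
and $\|x_{n+1}-g_nw_n\|\le\alpha_n+d_n$. Therefore
$$tA_n'\le(1-t)\big[(\alpha_n+d_n)d_{n+1}-d_{n+1}^2\big]\le\alpha_n+\tfrac{1-t}2(d_n^2-d_{n+1}^2).$$
By (1.6), $A_n-A_n'\le\varepsilon+Nv_{n+1}+v_n+v_{n+1}$. These two estimates give (1.9). ∎

**Lemma 1.6.** *Let $\operatorname{diam}C\le1$, $\alpha_n=1/(n+2)$ and $q\in F(S)$. For a given order, define $w_0^t=q$ and $w_{n+1}^t=\Phi_{g_n}w_n^t$. If $\overline{\mathrm{av}}\,\|w_n^t-q\|\to0$ as $t\to0$, then (1.5) converges strongly to $q$.*

*Proof.* Lemma 1.5 with $p_n=q$ and Lemma 1.4(b) give
$$(1-\kappa)\limsup\|x_n-q\|^2\le2\varepsilon+2(N+2)\,\overline{\mathrm{av}}\,\|w_n^t-q\|.$$
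Let $t\to0$ and then $\varepsilon\to0$. ∎

We note that the sequence in Lemma 1.6 satisfies
$$\|w_n^t-\Phi_{g_{n-1}}\cdots\Phi_{g_{n-m}}q\|\le\theta^m\qquad(n\ge m). \tag{1.10}$$

## 2. Main Results

A probability distribution $\mu$ on $S$ is *generating* if its support generates $S$ as a semigroup. The *$\mu$-process* is (1.5) with independent $g_n$ of law $\mu$. Expectation is denoted by $\mathbb E$. In the proofs for bounded $C$ we rescale so that $\operatorname{diam}C\le1$. We also fix a sequence $s_1,s_2,\dots$ that lists $S$, with repetitions allowed.

**Theorem 2.1.** *Let a countable semigroup $S$ act on a nonempty bounded closed convex subset $C$ of a uniformly smooth Banach space, and assume (1.3). Then $\Sigma(S)$ is nonempty and closed, and the following hold.*

*(a) For every generating $\mu$, every $f\in\Pi_C$ and every $x_0\in C$, the $\mu$-process satisfies $\mathbb E\operatorname{dist}(x_n,\Sigma(S))\to0$.*

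*(b) For every $x\in\Sigma(S)$ and $\varepsilon>0$ there is a distribution $\mu$ with support $S$ such that the $\mu$-process with $f\equiv x$ satisfies $\limsup\mathbb E\|x_n-x\|\le\varepsilon$.*

*Thus $\Sigma(S)$ is the smallest closed set with property (a).*

*Proof.* For $s\in S$, and $h$ either in $S$ or the identity, we have $\|shx-x\|\le\|shx'-x'\|+2\|x-x'\|$. Hence $\Sigma(S)$ is closed.

First we find a random orbit that the process follows. Let $\Omega$ be the space of sequences $\omega=(\omega_1,\omega_2,\dots)$ in $S$, with the product measure $\mu^{\mathbb N}$ and the shift $\sigma$. On the bounded closed convex set of $C$-valued elements of $L^2(\Omega;E)$, define
$$(\mathcal T\eta)(\omega)=\omega_1\eta(\sigma\omega),\qquad(\mathcal F\eta)(\omega)=f(\eta(\sigma\omega)).$$
Since $\sigma$ preserves the measure, $\mathcal T$ is nonexpansive and $\mathcal F$ is a contraction. By Lemmas 1.1 and 1.2, $\mathcal T$ has a fixed point. By Theorem 1.1, the solutions of $\zeta_t=t\mathcal F\zeta_t+(1-t)\mathcal T\zeta_t$ converge in $L^2$ to some $\xi$ with
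$$\xi=\mathcal T\xi,\qquad\langle\mathcal F\xi-\xi,J(\eta-\xi)\rangle\le0\quad(\eta\in F(\mathcal T)). \tag{2.1}$$

Extend $\{g_n\}$ to an independent sequence of law $\mu$ indexed by $\mathbb Z$, and put
$$p_n=\xi(g_{n-1},g_{n-2},\dots),\qquad w_n=\zeta_t(g_{n-1},g_{n-2},\dots).$$
These satisfy the recursions of Lemma 1.5 almost surely, and $\mathbb Ev_n\le\|\zeta_t-\xi\|_{L^2}$. Taking expectations in (1.8) and (1.9) and using Lemma 1.4(a), we obtain, for each admissible $(\varepsilon,N)$,
$$(1-\kappa)\limsup\mathbb E\|x_n-p_n\|^2\le2\varepsilon+2(N+2)\|\zeta_t-\xi\|_{L^2}.$$
Letting $t\to0$ and then $\varepsilon\to0$ gives
$$\mathbb E\|x_n-p_n\|^2\to0. \tag{2.2}$$

Next we locate the values of $\xi$. Let $\nu$ be its law and $M\subset C$ the support of $\nu$. As $\xi$ is essentially separably valued, $\nu(M)=1$. The equation $\xi=\mathcal T\xi$ gives $\nu(B(sx,r))\ge\mu(s)\nu(B(x,r))$ for open balls with $x\in C$. Since $\mu$ is generating, $M$ is invariant under $S$. We claim that
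$$\inf_{s\in S}\ \max_{a\in A}\|sa-x\|=0\qquad(x\in M,\ \ A\subset M\text{ finite and nonempty}). \tag{2.3}$$

Put $G_n=\omega_1\cdots\omega_n$, and let $\xi_n$ be the conditional expectation of $\xi$ given $\omega_1,\dots,\omega_n$. We have $\xi(\omega)=G_n\xi(\sigma^n\omega)$, where $\xi\circ\sigma^n$ has law $\nu$ and is independent of $\omega_1,\dots,\omega_n$. Hence
$$\mathbb E\int\|G_ny-\xi_n\|\,d\nu(y)=\mathbb E\|\xi-\xi_n\|.$$
By the martingale convergence theorem,
$$\mathbb E\int\|G_ny-\xi\|\,d\nu(y)\le2\,\mathbb E\|\xi-\xi_n\|\to0.$$
Given $r>0$, the event $\|\xi-x\|<r$ has positive probability. So there are an $n$ and an $\omega$ in this event with
$$\int\|G_ny-\xi(\omega)\|\,d\nu(y)<r\min_{a\in A}\nu(B(a,r)).$$
Each ball $B(a,r)$ then contains a point $y\in C$ with $\|G_ny-\xi(\omega)\|<r$. Thus $\|G_na-x\|<3r$ for all $a\in A$, which proves (2.3).

Invariance and (2.3) give $M\subset\Sigma(S)$, so $\Sigma(S)\neq\emptyset$. Since $p_n\in M$ almost surely, (a) follows from (2.2).

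Finally we prove (b). Fix $x\in\Sigma(S)$ and $\delta\in(0,1)$. The function $D(s)=\|sx-x\|$ satisfies $D(ss')\le D(s)+D(s')$ and $D\le1$. Put $\delta_k=2^{-k}\delta$, and choose positive integers $L_k$ with $(1-2^{1-k})^{L_k}\le\delta_k$.

We choose $r_1,r_2,\dots\in S$ inductively. Let $H_k$ be the finite set of products of at most $L_k$ factors from $\{r_j,s_j:j<k\}$, including the empty product. Because $x$ is synchronizing, there is $r_k$ with
$$D(r_kh)\le\delta_k\qquad(h\in H_k).$$
Draw a *level* $k\ge1$ with probability $2^{-k}$. Then take $r_k$ with probability $1-\delta_k$ and $s_k$ with probability $\delta_k$. The resulting law $\mu$ has support $S$.

Let $\omega_1,\omega_2,\dots$ be independent draws, with levels $l_1,l_2,\dots$. Call $i$ a *record* if $l_i\ge l_j$ for all $j<i$. Cut $\omega_1\cdots\omega_n$ into blocks, starting a new block at each record. A block that starts at a record $i$ of level $k$ has the form $\omega_ih$, where all factors of $h$ have level less than $k$.

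Given $l_1,\dots,l_i$, the probability that $\omega_i\ne r_k$ is at most $\delta_k$. So is the probability that $h$ has more than $L_k$ factors. The conditional expectation of $D(\omega_ih)$ is therefore at most $3\delta_k$. Moreover, $i$ is a record of level $k$ with probability $2^{-k}(1-2^{-k})^{i-1}$, and for each $k$ these probabilities sum to $1$ over $i\ge1$. Subadditivity now gives
$$\mathbb ED(\omega_1\cdots\omega_n)\le\sum_k3\delta_k=3\delta\qquad(n\ge1).$$

Consequently $X_n=g_{n-1}\cdots g_0x$ satisfies $\mathbb E\|X_n-x\|\le3\delta$ for all $n$. For $f\equiv x$ we have
$$\|x_{n+1}-X_{n+1}\|\le(1-\alpha_n)\|x_n-X_n\|+\alpha_n\|x-X_{n+1}\|.$$
Lemma 1.4(a) gives $\limsup\mathbb E\|x_n-X_n\|\le3\delta$, so $\limsup\mathbb E\|x_n-x\|\le6\delta$. This proves (b). Any closed set with property (a) is within distance $6\delta$ of $x$ for every $\delta$, and hence contains $x$. ∎

An order is *$\mu$-normal* if every finite word $(h_1,\dots,h_m)$ in $S$ occurs in it with limiting frequency $\mu(h_1)\cdots\mu(h_m)$. An independent sequence of law $\mu$ is almost surely $\mu$-normal.

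**Theorem 2.2.** *Under the assumptions of Theorem 2.1, the following are equivalent.*

*(i) $\Sigma(S)=F(S)$.*

*(ii) For every generating $\mu$, every $f\in\Pi_C$ and every $x_0$, the $\mu$-process converges in mean to a point of $F(S)$.*

*(iii) For every generating $\mu$, every $\mu$-normal order, every $f\in\Pi_C$ and every $x_0$, the process (1.5) with $\alpha_n=1/(n+2)$ converges strongly to a point of $F(S)$.*

*In (ii) and (iii) the limit is the solution $Q(f)$ of (1.2) with $F=F(S)$.*

*Proof.* Assume (i), and keep the notation of the preceding proof. Then $M\subset F(S)$, so (2.3) forces $M$ to be a single point $q$. Thus $\xi=q$ almost surely. Taking constant functions $\eta\in F(S)$ in (2.1) gives $q=Q(f)$. Now (2.2) gives (ii).

Next consider a $\mu$-normal order. Its empirical distributions of words of length $m$ converge pointwise to the probability $\mu^{\otimes m}$, and hence in $\ell^1(S^m)$. Since $\zeta_t(\omega)=\Phi_{\omega_1}\zeta_t(\sigma\omega)$, we have
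$$\|\zeta_t(\omega)-\Phi_{\omega_1}\cdots\Phi_{\omega_m}q\|\le\theta^m\quad\text{almost surely}.$$
Together with (1.10), this gives
$$\overline{\mathrm{av}}\,\|w_n^t-q\|\le\mathbb E\|\Phi_{\omega_1}\cdots\Phi_{\omega_m}q-q\|+\theta^m\le\|\zeta_t-q\|_{L^2}+2\theta^m.$$
Let $m\to\infty$ and then $t\to0$. Lemma 1.6 gives (iii).

Conversely, (ii) says that the closed set $F(S)$ has property (a) of Theorem 2.1. By bounded convergence, (iii) implies the same for $\alpha_n=1/(n+2)$. In either case $\Sigma(S)\subset F(S)$. ∎

Left reversibility does not imply (i), as Example 2.6(b) will show. Nevertheless, a suitable order can be chosen from the semigroup alone.

**Theorem 2.3.** *Every countable left reversible semigroup $S$ has an order $\{g_n\}$ with the following property. For every action of $S$ on a nonempty bounded closed convex subset $C$ of any uniformly smooth Banach space, every $f\in\Pi_C$ and every $x_0\in C$, the sequence*
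$$x_{n+1}=\frac1{n+2}f(x_n)+\frac{n+1}{n+2}\,g_nx_n$$
*converges strongly to the solution $Q(f)$ of (1.2) with $F=F(S)$.*

*Proof.* **Step 1: normalization.** Consider an action and a contraction. By Lemma 1.2, $F(S)\ne\emptyset$. In Lemma 1.3 with $F=F(S)$, the set $\mathcal N$ is compact for pointwise weak convergence, by Tychonoff's theorem and the weak lower semicontinuity of the norm. So each $\mathcal Nz$ is weakly compact, convex and invariant, and it meets $F(S)$ by Lemma 1.2. Hence there is a nonexpansive retraction onto $F(S)$. Theorem 1.1, applied to this retraction, shows that $Q(f)$ exists. Translate so that $Q(f)=0$, and put $u=f(0)$.

Accordingly, let a *system* consist of a uniformly smooth space, a closed convex set $C\ni0$ of diameter at most $1$, an action of $S$ on $C$ that fixes $0$, and a point $u\in C$ for which
$$\phi(y):=\langle u,Jy\rangle\quad\text{satisfies}\quad\phi\le0\text{ on }F(S).$$
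For $p,z\in C$ and $\tau\in(0,1)$, put $p_\tau=p+\tau(u-p)$. If $(\varepsilon,N)$ is admissible, then
$$\|z-p_\tau\|^2\le\|z-p\|^2-2\tau\big[\phi(z)-\varepsilon-(N+1)\|p\|-N\tau\big], \tag{2.4}$$
$$\|p_\tau\|^2\le\|p\|^2+2\tau\big[\phi(p)+\varepsilon\|p\|+N\tau\big]. \tag{2.5}$$
Indeed, by (1.1) the two increments are at most $-2\tau\langle u-p,J(z-p_\tau)\rangle$ and $2\tau\langle u-p,Jp_\tau\rangle$. It remains to use (1.6) in the forms
$$\|J(z-p_\tau)-Jz\|\le\varepsilon+N(\|p\|+\tau),\qquad\|Jp_\tau-Jp\|\le\varepsilon\|p\|+N\tau.$$

A *type* is a triple $(\varepsilon,N,k)$, where $\varepsilon\in(0,1/4]$ is rational and $N,k$ are positive integers. Its *weight* is $c=(N+1)/\varepsilon$. A system *has this type* if $(\varepsilon,N)$ is admissible for its space and
$$c\,\phi(y)\le\varepsilon+k\sum_{i\le k}\|s_iy-y\|\qquad(y\in C). \tag{2.6}$$

**Step 2: for each rational $\varepsilon\in(0,1/4]$, every system has a type $(\varepsilon,N,k)$.**

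Choose $N$ by Lemma 1.1, and suppose that for every $k$ the inequality (2.6) fails at some $y_k$. Then $\phi(y_k)>\delta:=\varepsilon/c$. Since $\phi\le1$, also $\|sy_k-y_k\|\to0$ for every $s\in S$.

Take an admissible pair $(\varepsilon',N')$ with $5\varepsilon'<\delta$. Put $c'=(N'+1)/\varepsilon'$ and
$$\Psi(y)=\limsup_k\|y_k-y\|^2+c'\|y\|^2.$$
This function is continuous and convex, and $\Psi(sy)\le\Psi(y)$. It therefore has a minimizer $p\in F(S)$, and $\phi(p)\le0$. From $\Psi(p)\le\Psi(0)$ we get $c'\|p\|^2\le2\|p\|$, so $c'\|p\|\le2$. Now (2.4) and (2.5) give
$$\Psi(p_\tau)\le\Psi(p)-2\tau(\delta-5\varepsilon')+O(\tau^2).$$
For small $\tau$ this contradicts minimality.

**Step 3: one distribution serves any finite set of types.** We claim that for every nonempty finite set $\mathcal A$ of types there is a finitely supported probability $\lambda$ on $S$ such that
$$\sum_{g\in S}\lambda(g)\phi(gx)\le9\varepsilon \tag{2.7}$$
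for every system of a type $(\varepsilon,N,k)\in\mathcal A$ and every point $x$ of its set $C$.

Suppose not. Let $V_n\subset\mathbb R^n$ consist of the vectors $(\phi(s_ix)-9\varepsilon)_{i\le n}$ arising from all such types, systems and points. If the convex hull of $V_n$ missed $(0,\infty)^n$, a separating functional would be nonzero, would have nonnegative coefficients, and would be nonpositive on $V_n$. After normalization it would give $\lambda$.

So for every $n$ there is a finite probability space $I_n$, each point of which has positive mass and carries a type from $\mathcal A$, a system of that type and a point $x$, such that
$$\mathbf m_n[\phi(s_ix)]>9\,\mathbf m_n[\varepsilon]\qquad(i\le n).$$
Here $\mathbf m_n$ is the average over $I_n$, and everything inside the brackets is evaluated componentwise.

Let $Y_n$ be the product of the spaces indexed by $I_n$, with norm $(\mathbf m_n[\|y\|^2])^{1/2}$. Let $Y$ be the ultraproduct of the $Y_n$ along a free ultrafilter $\mathcal U$, and write $\mathbf m=\lim_{\mathcal U}\mathbf m_n$. The elements of $Y$ that have a representative with every component in the corresponding set $C$ form a bounded closed convex set $\widetilde C$. The semigroup $S$ acts on it componentwise. The given points define $x,u\in\widetilde C$, and for their given representatives
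$$\mathbf m[\phi(gx)]\ge9\,\mathbf m[\varepsilon]>0\qquad(g\in S). \tag{2.8}$$

Since $\mathcal A$ is finite, the quantities $N,k,c$ are bounded. All the component spaces satisfy (1.7) with $\varepsilon=1/4$ and a common $N$. The same then holds for $Y_n$ and for $Y$. By Lemma 1.1, Lemma 1.2 applies to $Y$.

For $y\in\widetilde C$, define
$$R(y)=\inf_{h\in S}\ \sup_{g\in hS}\mathbf m[\|gx-y\|^2],\qquad\Psi(y)=R(y)+\mathbf m[c\|y\|^2].$$
By left reversibility the sets $hS$ are directed downwards, so $R$ is convex. It is Lipschitz, and replacing $h$ by $sh$ shows that $R(sy)\le R(y)$. Also $\|sy\|\le\|y\|$ in each component. Hence $\Psi$ attains its minimum at a common fixed point $p\in\widetilde C$.

Choose a representative of $p$ with components in the sets $C$. Let $\chi$ be the indicator of the components where $c\|p\|>3$, and obtain $p'$ by replacing these components by $0$. Since $\|z\|^2-\|z-p\|^2\le2\|p\|$ for $z\in C$ in each component,
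$$0\le\Psi(p')-\Psi(p)\le\mathbf m\big[\chi\,(2\|p\|-c\|p\|^2)\big]\le-\mathbf m[\chi\|p\|].$$
Thus $p'=p$ in $Y$. We may therefore assume that in every component
$$c\|p\|\le3,\qquad\text{that is,}\qquad(N+1)\|p\|\le3\varepsilon.$$

As $p$ is a common fixed point, $\mathbf m[\|s_ip-p\|]=0$ for every $i$. So (2.6) gives $\mathbf m[c\,\phi(p)]\le\mathbf m[\varepsilon]$, and (2.5) yields
$$\mathbf m[c\|p_\tau\|^2]\le\mathbf m[c\|p\|^2]+8\tau\,\mathbf m[\varepsilon]+O(\tau^2).$$
On the other hand, (2.4) with $z=gx$ and (2.8) hold for every $g$, with an error term independent of $g$. They yield
$$R(p_\tau)\le R(p)-10\tau\,\mathbf m[\varepsilon]+O(\tau^2).$$
Adding the two inequalities gives $\Psi(p_\tau)<\Psi(p)$ for small $\tau$. This contradiction proves (2.7).

**Step 4: the order.** Enumerate the types, and let $\lambda_j$ be given by Step 3 for the first $j$ of them. By Step 2, every system satisfies
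$$\limsup_{j\to\infty}\ \sup_{x\in C}\ \sum_g\lambda_j(g)\phi(gx)\le0. \tag{2.9}$$
By the law of large numbers there is a finite word $B_j$ in $S$, of length $|B_j|\ge j$, such that for each $m\le j$ the empirical distribution of its subwords of length $m$ is within $1/j$ of $\lambda_j^{\otimes m}$ in $\ell^1$. Let $\{g_n\}$ be obtained by writing $B_j$ exactly $j|B_{j+1}|$ times, for $j=1,2,\dots$ in turn. This order depends only on $S$.

For every $m$ and every bounded $\psi:S^m\to\mathbb R$,
$$\overline{\mathrm{av}}\ \psi(g_n,\dots,g_{n-m+1})\le\limsup_j\int\psi\,d\lambda_j^{\otimes m}. \tag{2.10}$$
Indeed, the average over a complete copy of $B_j$ differs from the $j$th integral by $O(m\|\psi\|_\infty/j)$. An unfinished copy of $B_{j+1}$ occupies at most a fraction $1/j$ of the elapsed time.

**Step 5: convergence.** Return to the action and contraction of Step 1. Let $\varpi$ be the modulus of continuity of $\phi$ on $C$, so that $\varpi(r)\to0$ as $r\to0$. Fix $t$, take $w_n=w_n^t$ from Lemma 1.6 with $q=0$, and choose $m$ with $\theta^m\le t$. Since $\|w_{n+1}-g_nw_n\|\le t$, (1.10) gives
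$$\phi(w_{n+1})\le\phi(g_n\Phi_{g_{n-1}}\cdots\Phi_{g_{n-m}}0)+\varpi(2t).$$
Apply (2.10) to the first term on the right, and integrate first in the variable $g_n$, using (2.9). We obtain $\overline{\mathrm{av}}\,\phi(w_{n+1})\le\varpi(2t)$.

Inequality (1.8), with constant step size $t$ and $p_n=0$, reads
$$\|w_{n+1}\|^2\le(1-(1-\kappa)t)\|w_n\|^2+2t\,\phi(w_{n+1}).$$
Averaging gives $\overline{\mathrm{av}}\,\|w_n\|^2\le2\varpi(2t)/(1-\kappa)$. By the Cauchy–Schwarz inequality, $\overline{\mathrm{av}}\,\|w_n^t\|\to0$ as $t\to0$. Lemma 1.6 now shows that $x_n\to0=Q(f)$. ∎

We turn to consequences of Theorem 2.2. An *identity* of $S$ is an equality between two words in variables that holds under all substitutions from $S$.

**Corollary 2.4.** *Let $S$ act on $C$. Each of the following conditions implies $\Sigma(S)=F(S)$. For bounded $C$, each therefore implies (ii) and (iii) of Theorem 2.2.*

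*(a) $S$ satisfies an identity whose two sides begin with different variables. In particular, $S$ may be commutative.*

*(b) $\inf_{s\in S}\|sx-sy\|>0$ whenever $x\ne y$. In particular, $S$ may act by isometries.*

*(c) There are a point $p\in F(S)$ and a set of generators $T$ of $S$ such that $\|Tx-p\|<\|x-p\|$ whenever $Tx\ne x$.*

*Proof.* Let $x\in\Sigma(S)$, $T\in S$, $y=Tx$ and $\varepsilon>0$. Choose $a\in S$ that maps both $x$ and $y$ to within $\varepsilon$ of $x$.

In case (a), the element $b=Ta$ maps both points to within $\varepsilon$ of $y$. By induction, a product of $l$ factors from $\{a,b\}$ maps $x$ to within $l\varepsilon$ of $x$ if its leftmost factor is $a$, and to within $l\varepsilon$ of $y$ if that factor is $b$. In the identity, substitute $a$ for the first variable of the left side and $b$ for all other variables. Then $\|x-y\|\le L\varepsilon$, where $L$ is the total length of the identity.

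In case (b), $\|ax-ay\|\le2\varepsilon$. In case (c), take $T$ to be a generator and note that $\|x-p\|\le\|ay-p\|+\varepsilon\le\|Tx-p\|+\varepsilon$. As $\varepsilon$ is arbitrary, $Tx=x$ in all three cases. ∎

**Corollary 2.5.** *Let $C$ be a closed convex subset of a uniformly smooth Banach space, and let $f\in\Pi_C$. Let $T_1,T_2:C\to C$ be nonexpansive mappings with a common fixed point, which either commute or are both isometries. Let $\alpha_n=1/(n+2)$ and $\beta_n=0$, and let $\{\gamma_n\}$ be the binary digits of a number normal in base $2$. Then (1.4) converges strongly to the solution of (1.2) with $F=F(T_1)\cap F(T_2)$.*

*Proof.* Let $S$ be generated by $T_1$ and $T_1T_2$, and let $\mu$ be the average of the point masses at these two mappings. Then (1.4) is (1.5) with a $\mu$-normal order. If $T_1x=T_1T_2x=x$, then $T_2x=x$, by commutativity or by injectivity of $T_1$. So $F(S)=F$.

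Fix $p\in F$. For $r\ge\max\{\|x_0-p\|,\|f(p)-p\|/(1-\kappa)\}$, the set $C_r=\{x\in C:\|x-p\|\le r\}$ contains $x_0$ and is invariant under $S$ and $f$. By Corollary 2.4, $x_n$ converges to a solution of (1.2) on $F\cap C_r$. The limit does not depend on $r$, so it solves (1.2) on $F$. ∎

The same restriction to balls extends Theorem 2.3 to unbounded $C$ whenever $F(S)\ne\emptyset$. We close by showing that the algebraic assumptions cannot be omitted.

**Example 2.6.** Let $S$ act by arbitrary mappings on a countable set $Z$. On $C=\{v\in\ell^2(Z):v\ge0,\ \|v\|\le1\}$, define
$$(sv)_z=\Big(\sum_{z':\,sz'=z}v_{z'}^2\Big)^{1/2}.$$
This action is nonexpansive, by the triangle inequality on each fibre. It preserves the norm and sends the unit vector $e_z$ to $e_{sz}$.

(a) Let $S$ be finite and not left reversible. The set $Z$ of its minimal right ideals has $m\ge2$ elements, and $S$ acts on $Z$ by left multiplication. An element of the ideal $z$ sends all of $Z$ to $z$, and hence sends $v$ to $\|v\|e_z$. Thus $F(S)=\{0\}$.

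Take $f\equiv m^{-1/2}(1,\dots,1)$. Write $g_nx_n=\|x_n\|y$ with $y\ge0$ and $\|y\|=1$. Then
$$\|x_{n+1}\|\ge\langle x_{n+1},y\rangle\ge\alpha_nm^{-1/2}+(1-\alpha_n)\|x_n\|.$$
Under (1.3), this gives $\liminf\|x_n\|\ge m^{-1/2}$ for every order. So a finite semigroup has an order as in Theorem 2.3 if and only if it is left reversible.

In particular, this applies to the two-element semigroup with $ss'=s$, which satisfies every identity whose sides begin with the same variable. Corollary 2.4(a) therefore describes exactly the identities that guarantee convergence.

(b) Let $Z=\{0,1,2,\dots\}$, and let $S$ be generated by $a(z)=\max\{z-1,0\}$ and $b(z)=z+1$. Since $ab$ is the identity mapping, every element has the form $b^ia^j$, and $b^ia^jS$ contains $b^l$ for all $l>i$. Hence $S$ is left reversible.

The orbit of $e_0$ is $\{e_z:z\in Z\}$, and $a^le_z=e_0$ for $l\ge z$. So $e_0$ is synchronizing, but it is not fixed by $b$. By Theorem 2.1(b), some distribution with full support fails for this action, whereas the order of Theorem 2.3 succeeds.
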